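# On the Fixed-Parameter MPA Problem in Probabilistic Networks: A Proof without a Search Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPA-$p$ problem asks for an assignment to all variables of a probabilistic network that agrees with the observations and has joint probability at least $p$. Bodlaender, van den Eijkhof and van der Gaag showed that this problem is NP-hard, yet solvable in linear time for every fixed rational $p$, with table look-ups and arithmetic counted at unit cost. We give a short proof of the linear-time result in the same cost model. It uses no recursion, no pruning and no analysis of a search tree: for $p>0$, we convert each multiple of $p$ in $[0,1)$ into an assignment, as in stratified simulation, and test it. For $n$ binary variables in topological order, this takes $O(n/p)$ time. A complete proof of the hardness result is included.

## 1 INTRODUCTION

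A common way of explaining observations with a probabilistic network is to look for the likeliest values of the unobserved variables. This task is called the *MPA*, or maximum probability assignment, *problem*, and S. Shimony proved it NP-hard [1]. H. Bodlaender, F. van den Eijkhof and L. van der Gaag studied its threshold version, the MPA-$p$ problem [2]. Their main result is that this version is NP-hard when $p$ belongs to the input, but takes linear time, at unit cost per look-up and arithmetic operation, when $p$ is fixed.

The linear-time result in [2] rests on a recursive branch-and-bound procedure. One induction, with a three-part invariant, shows that the procedure is correct. A second induction limits the number of branching nodes on a path of its search tree, and leads to the bound $O(2^{\log p/\log(1-p)}\cdot n)$ for $0<p<1$. For the analogous problem on probabilistic automata, C. de la Higuera and J. Oncina obtained a bound polynomial in $1/p$, using the fact that at most $1/p$ prefixes of a given length have probability at least $p$ [3]. Their count carries over to networks, and gives the shortest proof that we can assemble from earlier work on exact algorithms. Both proofs construct a pruned search and then bound its size.

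In this paper, we do without the search. Every assignment corresponds to a subinterval of $[0,1)$ whose length is its probability, and a half-open interval of length at least $p>0$ contains a multiple of $p$. Trying the points $0,p,2p,\ldots$ therefore suffices. The algorithm consists of two nested loops, and its $O(n/p)$ running time can be read off from their bounds.

The ingredients are not ours. The intervals are those of arithmetic coding [4]. R. Bouckaert used them, with evenly spread points, to approximate marginal probabilities in networks [5], and our procedure is essentially his stratified simulation scheme followed by a test. That such points cannot miss a long interval is a familiar property of systematic sampling. J. Kwisthout [6] and M. Shorvon, F. Mallmann-Trenn and D. Watson [7] have studied randomised methods for finding highly probable explanations; these have some probability of error. Our contribution is the observation that evenly spaced points give an exact, deterministic proof of the result of [2]. We have not seen this proof in the literature.

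Sections 2 and 3 fix the notation and the problems. Section 4 treats hardness, with a condensed form of the construct from [2] for which we claim no new idea. Section 5 contains the new proof and does not depend on Section 4. Section 6 compares the proof with the earlier ones.

## 2 PRELIMINARIES

A *probabilistic network* $B$ consists of an acyclic digraph on variables $V_1,\ldots,V_n$ and, for each $V_i$, a table of conditional distributions $\Pr(V_i\mid\pi(V_i))$ given its parents $\pi(V_i)$. As in [2], the variables are binary and are numbered so that parents precede their children. We write $v_i$ for $V_i=\mathit{true}$ and $\overline{v}_i$ for $V_i=\mathit{false}$.

A *full assignment* $a$ gives a value to every variable. It selects from the table of $V_i$ the probability $q_i(a)$ of the value of $V_i$ in $a$, given the values of $\pi(V_i)$ in $a$. The distribution of the network is defined by

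$$\Pr(a)=q_1(a)\cdots q_n(a). \tag{1}$$

Probabilities are given as fractions of integers in binary notation, and the hardness results refer to this encoding. For running times we use the accounting of [2, Section 5], in which a table look-up, an arithmetic operation and a comparison each take constant time. We call this the *unit-cost model*.

## 3 DEFINITIONS

**Definition 3.1** *Let $B$ be a probabilistic network, let $a_O$ be an assignment to a set $O$ of observed variables, and let $p\in[0,1]$ be rational. An* explanation *is a full assignment that agrees with $a_O$. A $p$-*solution *is an explanation $a$ with $\Pr(a)\ge p$. An* MPA *is an explanation of largest probability.*

*a. The* MPA-$p$ *problem is to return a $p$-solution, or to report that there is none. The* ∃-MPA-$p$ *problem is to decide whether there is one.*

*b. The* MPA *problem is to return an MPA. The* MAP *problem is to return its probability.*

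*c. Given an explanation, the* IS-AN-MPA *problem is to decide whether it is an MPA, and* IS-NOT-AN-MPA *is the complementary problem. The* BETTER-MPA *problem is to return a more probable explanation if there is one.*

Reversing the inequalities gives the *minimum versions* of these problems. For example, ∃-MINPA-$p$ asks whether some explanation has probability at most $p$.

## 4 COMPLEXITY OF THE GENERAL PROBLEMS

In this section, $p$ is part of the input. We use only the NP-completeness of 3-SATISFIABILITY, the problem of deciding whether a set of three-literal clauses can be satisfied simultaneously [8].

### 4.1 The construct

Let $F$ be a set of $m$ clauses, of at most four literals each, over $t$ Boolean variables. The network $B_F$ has a root for each Boolean variable, which is true with probability $\frac12$. It also has a vertex for each clause, whose parents are the variables of that clause. This vertex is true with probability $\frac34$ if its parents satisfy the clause, and with probability $\frac12$ otherwise. Nothing is observed. The network can be built in polynomial time.

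Fix values for the roots, and suppose that they satisfy exactly $s$ clauses. By (1), making all clause vertices true gives a most probable extension, and making them all false gives a least probable one. These extensions have probabilities

$$2^{-t-m}\left(\tfrac32\right)^{s}\quad\text{and}\quad 2^{-t-m}\left(\tfrac12\right)^{s}. \tag{2}$$

### 4.2 The hardness results

**Proposition 4.1** *The following properties hold for the problems of Definition 3.1 and for their minimum versions, even without observations and with all table entries positive.*

*a.* ∃-MPA-$p$ *is NP-complete, and* MPA-$p$, MPA *and* MAP *are NP-hard.*

*b.* IS-NOT-AN-MPA *is NP-complete,* IS-AN-MPA *is coNP-complete, and* BETTER-MPA *is NP-hard.*

**Proof.** The product (1) can be evaluated in polynomial time. An explanation therefore serves as a certificate for ∃-MPA-$p$ and for IS-NOT-AN-MPA, so both are in NP. Now let $F$ be an instance of 3-SATISFIABILITY.

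*a.* By (2), $F$ is satisfiable if and only if $B_F$ has a $p$-solution for $p=2^{-t-m}(\frac32)^m$. An answer to any of the four problems decides whether it has one.

*b.* Form $F'$ by adding a new variable $Y$ as a literal to every clause of $F$, and then adding the clause $\overline{Y}$. Then $F'$ is satisfiable if and only if $F$ is, and making all variables true satisfies all clauses of $F'$ but one. By (2), some explanation in $B_{F'}$ is more probable than the all-true one if and only if $F$ is satisfiable. All three hardness claims follow.

For the minimum versions, make the clause vertices false instead of true, and use the second expression in (2). □

## 5 THE FIXED-PARAMETER PROBLEMS

If $p=0$, then every explanation is a $p$-solution. For $0<p\le1$, we use the procedure below. Each *round* of its outer loop locates the point $k\cdot p$ by cutting the interval $[0,1)$ a total of $n$ times, and records in an array $A$ on which side of each cut the point falls.

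```
procedure SCAN(B, a_O, p)
  for k := 0 to ⌈1/p⌉ − 1 do
    l := 0;  r := 1;
    for i := 1 to n do
      c := l + (r − l) · Pr(v_i | the values of π(V_i) in A);
      if k·p < c then A[i] := true;   r := c
                 else A[i] := false;  l := c
      endif
    endfor;
    if r − l ≥ p and A agrees with a_O then return A endif
  endfor;
  return none.
```

The look-up is well defined, because the parents of $V_i$ have received their values earlier in the same round.

**Lemma 5.1** *For $0<p\le1$,* SCAN *returns a $p$-solution if there is one, and returns* none *otherwise.*

**Proof.** For a full assignment $a$, define the *run of $a$* by executing the inner loop from $[l,r)=[0,1)$, taking at step $i$ the branch that gives $V_i$ its value in $a$. Step $i$ cuts $[l,r)$ into $[l,c)$ and $[c,r)$ and keeps one part, which multiplies the length by $q_i(a)$. The successive intervals are thus nested, and by (1) the last one, $I(a)$, has length $\Pr(a)$.

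Every round is the run of the assignment $A$ that it produces. Its final test therefore has $r-l=\Pr(A)$, and accepts precisely when $A$ is a $p$-solution.

Now let $a$ be a $p$-solution. The half-open interval $I(a)\subseteq[0,1)$ has length at least $p$, so it contains a multiple $k\cdot p$ with $0\le k<1/p$. This point lies in the part kept at every step of the run of $a$, so round $k$ takes the same branches and produces $a$. Hence a $p$-solution is returned in round $k$ at the latest. □

**Proposition 5.2** *In the unit-cost model, the* MPA-$p$ *and* ∃-MPA-$p$ *problems on a network with $n$ binary variables in topological order can be solved in $O(n)$ time for every fixed rational $p\in[0,1]$. For $p>0$ the time is $O(n/p)$, with a constant independent of $p$.*

**Proof.** For $p=0$, return any explanation. For $p>0$, SCAN solves both problems by Lemma 5.1, in at most $\lceil1/p\rceil$ rounds of $O(n)$ operations each. □

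As an example, let $\Pr(v_1)=0.6$, $\Pr(v_2\mid v_1)=0.5$ and $\Pr(v_2\mid\overline v_1)=0.9$, with nothing observed. The four intervals are $[0,0.3)$, $[0.3,0.6)$, $[0.6,0.96)$ and $[0.96,1)$. For $p=\frac13$, the procedure rejects the points $0$ and $\frac13$. At $\frac23$ it finds $\overline v_1\wedge v_2$, which has probability $0.36$.

The proof is complete at this point. We add two remarks on the scope of the statement.

*Other conventions.* For variables with up to $d$ values, cut the interval into one part per value, in proportion to the table entries. The same proof gives $O(dn/p)$ time. If the topological order has to be computed and a look-up costs one step per parent, then $n$ is replaced by the number of vertices plus arcs. Finally, $l$, $r$ and $c$ lie in $[0,1]$, and the product of the denominators of the entries read in the current round is a common denominator for them. A round thus takes polynomially many bit operations in the size of the input.

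*The minimum version.* The printed statement of [2, Proposition 5.2] names ∃-MINPA-$p$, although its proof and the surrounding text concern ∃-MPA-$p$. We take this to be a misprint, but the literal reading is also easily settled.

- For $p>0$, evaluate any $\lceil1/p\rceil$ distinct explanations. Their probabilities sum to at most 1, so one of them has probability at most $p$. If there are fewer explanations than that, evaluate them all. Either way, the problem is decided in $O(n/p)$ time.
- For $p=0$, by (1) the answer is yes precisely when some table has a zero entry whose values agree with $a_O$. One pass through the tables decides this, in $O(n)$ time for bounded in-degree. For unbounded in-degree no $O(n)$ bound is possible, as a single zero may be anywhere in a table with $2^{n-1}$ rows.

## 6 CONCLUSIONS

We have reproved the main result of [2] in its original cost model, with no restriction on the digraph, the table entries or the observations. The linear-time part follows from the product formula (1) and from the fact that a half-open interval of length at least $p$ contains a multiple of $p$.

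Compared with [2], the proof needs no recursive invariant, no classification of tree nodes and no estimate of how thresholds grow along a path. Table entries 0 and 1, and the threshold $p=1$, need no separate treatment. The proved dependence on $p$ also improves: at $p=0.01$, the factor in the bound of [2] is about $2^{458}$, whereas SCAN makes at most 100 rounds.

The prefix count of [3] would give an $O(n/p)$ bound for the procedure of [2] as well, so our gain over that argument lies in simplicity only, and is smaller. That argument shows that pruning loses no solution, bounds the survivors at each level by summing their probabilities, and accounts for the pruned calls. With SCAN, the number of candidates is fixed before the network is read, so there is nothing to count and only correctness requires an argument.
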